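# Sharp minimax estimation of misclassification probability for the Euclidean distance-based classifier under nonnormality

Claude

*Autonomous unpublished manuscript*

**Abstract**

The misclassification probability of the multi-class Euclidean distance-based classifier is usually estimated by a normal approximation or by cross-validation. We ask how accurately any method can estimate it when normality is not assumed. We consider a fixed number of heteroscedastic populations, each an unknown well-conditioned affine image of independent sub-exponential variables. The sample sizes are of order $N$, the dimension is $p\gg N$, and the squared distances between means are $O(\sqrt{p/N})$. We prove that the local minimax mean squared error is asymptotically $V_1/N$ for $p\gg N^2$, and $V_k/N$ for $N^{1+2/(k+1)}\ll p\ll N^{1+2/k}$, $k\ge2$. Here $V_k$ is given explicitly by the $k$-th partial sum of a Hermite series. Thus the sharp constant has infinitely many transitions, at $p=N^2,N^{5/3},N^{3/2},\ldots$. It is attained by replacing the 0–1 loss in leave-one-out cross-validation by its Hermite projection of degree $k$. The estimator of Hyodo, Yamada and Furukawa (2015) is optimal for $N^{5/3}\ll p\ll N^2$. It misses the optimal constant for $p\gg N^2$ and the optimal rate for $p\ll N^{5/3}$.

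*Key words and phrases:* multi-class classification, high-dimensional data, probability of misclassification, minimax constant, Hermite expansion, cross-validation.

## 1 Introduction

Let $\Pi_0,\ldots,\Pi_q$ be $p$-dimensional populations. We observe independent random samples
$$x_j^{(g)}=\mu_g+\Gamma_gz_j^{(g)}\qquad(j=1,\ldots,N_g,\ g=0,\ldots,q),$$
where the $p\times p$ matrices $\Gamma_g$ are unknown. Put $\Sigma_g=\Gamma_g\Gamma_g'$, $\delta_h=\mu_0-\mu_h$ and $N=N_0$. Fix $K\ge3$, and let $\mathcal P$ be the class of models that satisfy the following conditions.

(C) The coordinates of $z_j^{(g)}$ are independent, and each has mean 0, variance 1 and $\mathrm E\exp|z|\le K$.

(A1) The eigenvalues of each $\Sigma_g$ lie in $[1/K,K]$.

(A2) $|\delta_h|^2\le2K\sqrt{p/N}$ for $h=1,\ldots,q$.

Condition (A2) keeps the misclassification probability away from zero. Writing $a\ll b$ for $a/b\to0$, we work throughout in the framework

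(A0) $q$ is fixed, $N\to\infty$, $N_h\asymp N$ and $p\gg N$.

Let $\bar x_g$ and $S_g$ be the sample means and covariance matrices. The classifier of Aoshima and Yata (2014), with equal cut-off points, assigns $x$ to $\Pi_0$ when
$$W_h(x)=|x-\bar x_h|^2-|x-\bar x_0|^2-\frac{\operatorname{tr}S_h}{N_h}+\frac{\operatorname{tr}S_0}{N_0}>0\qquad(h=1,\ldots,q).$$
The quantity to be estimated is
$$e=\Pr\{\min_hW_h(x)\le0\mid x\in\Pi_0\},$$
where both the new observation and the training samples are random.

For two normal populations, Watanabe et al. (2015) gave a consistent estimator of $e$. Yamada et al. (2015) allowed nonnormality and unequal covariance matrices. Hyodo, Yamada and Furukawa (2015), abbreviated HYF, treated several populations. They found in simulations that their estimator usually has a smaller mean squared error (MSE) than leave-one-out cross-validation (CV). Tonda et al. (2017) and Nakagawa (2018) studied the bias and MSE of other error-rate estimators in high dimensions. Recently, Zou et al. (2026) obtained MSE rates for CV in proportional dimensions, and Nachum et al. (2026) proved lower bounds for $k$-fold CV. These results concern particular estimators. The optimality results of Hall and Pham (2010) concern the classifier itself. We know of no earlier sharp lower bound over all estimators of $e$ in the nonnormal model.

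In this paper we find such a bound and attain it. Under (A0), the answer over $\mathcal P$ is as follows.

| Dimension | $N\times$ minimax MSE | Attained by |
|---|---|---|
| $p\gg N^2$ | $V_1$ | $\hat e_1$ |
| $N^{5/3}\ll p\ll N^2$ | $V_2$ | $\hat e_2$, HYF |
| $N^{1+2/(k+1)}\ll p\ll N^{1+2/k}$, $k\ge3$ | $V_k$ | $\hat e_k$ |
| $p=N^{1+o(1)}$, $p/N\gg$ every power of $\log N$ | $V_\infty$ | CV |

The mechanism is simple. The discriminant functions are nearly normal because the noise in the sample means dominates the terms $(x-\mu_0)'\delta_h$. These terms need not be normal, and their $k$-th moments affect $e$ at order $(N/p)^{k/4}$. This exceeds $N^{-1/2}$ when $p\ll N^{1+2/k}$. The main work is to prove that each moment order that matters adds a fixed amount to the minimax risk.

Several tools come from elsewhere. Hermite polynomials are used to estimate moments under normal noise by, e.g., Cai and Low (2011). Our lower bound uses hidden nonnormal directions, as in Diakonikolas et al. (2017), and second moments of mixture likelihoods, as in Ingster and Suslina (2003). Staircases of a different kind occur in kernel regression (Ghorbani et al. (2021), Lu et al. (2024)).

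Section 2 expands $e$. Section 3 constructs the estimators and evaluates their MSE. Section 4 proves the lower bound. Section 5 tabulates the constants, Section 6 concludes, and the Appendix contains three lemmas.

## 2 Asymptotic expansion of probability of misclassification

In Sections 2 and 3 and the Appendix, all remainders are uniform over $\mathcal P$. We write $X=O_*(b)$ if $(\mathrm E|X|^s)^{1/s}\le(cs)^cb$ for all $s\ge2$, with $c$ independent of $s$, $N$ and the model. Put
$$\varepsilon=(N/p)^{1/4},\qquad w(x)=\tfrac12\varepsilon^2(W_1(x),\ldots,W_q(x))',\qquad\chi(w)=1\{\min_hw_h\le0\},$$
so that $e=\mathrm E\chi(w(x))$. Let $y=x-\mu_0$, $y_j^{(g)}=x_j^{(g)}-\mu_g$, $\bar y_g=\bar x_g-\mu_g$ and
$$T_g=\frac1{N_g(N_g-1)}\sum_{i\ne j}y_i^{(g)\prime}y_j^{(g)}.$$
Then
$$w(x)=m+\eta+G+r,\tag{2.1}$$
where
$$m_h=\tfrac12\varepsilon^2|\delta_h|^2,\quad\eta_h=\varepsilon^2y'\delta_h,\quad G_h=\varepsilon^2y'(\bar y_0-\bar y_h),\quad r_h=\tfrac12\varepsilon^2(T_h-T_0-2\delta_h'\bar y_h).$$
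The last three vectors are centered. By Lemma A.1, $\eta=O_*(\varepsilon)$, $G=O_*(1)$ and $r=O_*(N^{-1/2})$.

Set $A_g=(N/N_g)\Sigma_g$ and $a_{gh}=\operatorname{tr}(A_gA_h)/p$. The covariance matrix of $G$ is
$$C=a_{00}\mathbf 1\mathbf 1'+\operatorname{diag}(a_{01},\ldots,a_{0q}).$$
The pair $(m,C)$ stays in a compact set on which $C$ is positive definite. Let $Z\sim\mathcal N(0,C)$ be independent of everything else, and define
$$\Psi(m;C)=\mathrm E\chi(m+Z),\qquad\bar f(u)=\mathrm Ef(m+u+\eta+Z).$$
We write $\nabla^j\Psi$ for the tensor of $j$-th derivatives in $m$, and $\psi=\nabla\Psi$.

**Theorem 2.1** *Under (A0), uniformly over $\mathcal P$,*
$$e=\mathrm E\Psi(m+\eta;C)+O(p^{-1/2}+N^{-1}).$$
*In particular, for each fixed $k$,*
$$e=\sum_{j=0}^k\frac1{j!}\mathrm E\,\nabla^j\Psi[\eta^{\otimes j}]+O(\varepsilon^{k+1})+o(N^{-1/2}).\tag{2.2}$$

**Proof.** With $y=\Gamma_0z$, we have $\eta+G=\sum_i(d_i+n_i)z_i$, where
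$$d_{ih}=\varepsilon^2(\Gamma_0'\delta_h)_i,\qquad n_{ih}=p^{-1/2}\{\sqrt N\,\Gamma_0'(\bar y_0-\bar y_h)\}_i.$$
By (A0)–(A2), Lemma A.2 applies. Hence, if $f$ is $\chi$ or a polynomial with bounded degree and coefficients,
$$\mathrm E[f(w(x))\mid\text{training samples}]=\bar f(r)+O_*(p^{-1/2}).\tag{2.3}$$
The function $\bar\chi$ has bounded derivatives, $\mathrm Er=0$ and $\mathrm E|r|^2=O(N^{-1})$. This gives the first assertion, and Taylor's formula gives (2.2). □

## 3 Estimation of probability of misclassification

Let $P_k(\cdot\,;m,C)$ be the orthogonal projection of $\chi$, in $L^2(\mathcal N(m,C))$, on the polynomials of degree at most $k$. Its coefficients are smooth in $(m,C)$. The $j$-th Hermite component of the density of $\mathcal N(u,C)$ relative to $\mathcal N(m,C)$ is homogeneous of degree $j$ in $u-m$. Consequently
$$\mathrm EP_k(u+Z;m,C)=\sum_{j=0}^k\frac1{j!}\nabla^j\Psi(m;C)[(u-m)^{\otimes j}],\tag{3.1}$$
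and the $j$-th Hermite component of $\chi$ has variance
$$\nu_j=\frac1{j!}\langle\nabla^j\Psi,C^{\otimes j}\nabla^j\Psi\rangle.$$
For $k=1,2,\ldots,\infty$, define
$$V_k=\beta(\psi)+\sum_{j=1}^k\nu_j,\qquad\beta(v)=\frac12\Big\{\sum_{h=1}^qa_{hh}v_h^2-a_{00}(\mathbf 1'v)^2\Big\}.$$
In particular,
$$V_1=\tfrac12a_{00}(\mathbf 1'\psi)^2+\sum_{h=1}^q(a_{0h}+\tfrac12a_{hh})\psi_h^2>0,\qquad V_\infty=\beta(\psi)+\Psi(1-\Psi).$$
Since $\chi$ is not a polynomial, $V_k<V_\infty$ for finite $k$. Since $\Psi(\cdot\,;C)$ is analytic, bounded and nonconstant, $V_1<V_2<\cdots$ for almost every $m$.

Let $w_j$ be the leave-one-out score, that is, the value at $x_j^{(0)}$ of the function $w$ built without $x_j^{(0)}$, with $\varepsilon$ unchanged. Put
$$\hat m=\frac1N\sum_{j=1}^Nw_j,\qquad\hat a_{00}=\frac{\widehat{\operatorname{tr}\Sigma_0^2}}p,\qquad\hat a_{0h}=\frac{N\operatorname{tr}(S_0S_h)}{N_hp},$$
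where $\widehat{\operatorname{tr}\Sigma_0^2}$ is the unbiased U-statistic. The estimator of $\operatorname{tr}\Sigma_0\Sigma_g$ used here is unbiased, with variance
$$O\{N^{-1}\operatorname{tr}[(\Sigma_0\Sigma_g)^2]+N^{-2}(\operatorname{tr}\Sigma_0\Sigma_g)^2\};$$
see Chen et al. (2010), Li and Chen (2012), or Lemma A.3 of HYF. So $a=(a_{00},\ldots,a_{0q})$ satisfies $\mathrm E|\hat a-a|^2=O(N^{-2})$. With $\hat C$ formed from $\hat a$, we propose
$$\hat e_k=\frac1N\sum_{j=1}^NP_k(w_j;\hat m,\hat C).$$
We truncate $\hat e_k$ to $[0,1]$, and set it to 0 if $\hat C$ is not positive definite. We write $\hat e_\infty=N^{-1}\sum_j\chi(w_j)$ for CV. For CV we also assume

(A3) $p/N\gg(\log N)^c$ for every $c>0$.

**Theorem 3.1** *Assume (A0). Suppose that either $k\ge1$ is fixed and $p\gg N^{1+2/(k+1)}$, or $k=\infty$ and (A3) holds. Then, uniformly over $\mathcal P$,*
$$N\,\mathrm E(\hat e_k-e)^2=V_k+o(1).$$

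**Proof.** For $k=\infty$, combine Theorem 2.1 with Lemma A.3(i). Now let $k$ be finite. Let $\hat M$ be the vector of empirical moments of the $w_j$ up to order $k$, and let $M$ contain the corresponding moments of $m+\eta+Z$. Regard $N^{-1}\sum_jP_k(w_j;\hat m,C)$ as a smooth function $\Theta(\hat M)$. By (2.2) and (3.1),
$$\Theta(M)=e+O(\varepsilon^{k+1})+o(N^{-1/2})=e+o(N^{-1/2}).$$
This value is bounded away from 0 and 1. Hence, for $(\hat M,\hat a)$ in a fixed small neighborhood of $(M,a)$,
$$\hat e_k=\Theta(M)+\nabla\Theta(M)'(\hat M-M)+O(|\hat M-M|^2+|\hat a-a|).\tag{3.2}$$
Because $\hat e_k$ is bounded, (3.2) also holds outside the neighborhood. By Lemma A.3(ii), its remainder is $o(N^{-1/2})$ in $L^2$.

The linear term equals $N^{-1}\sum_jf(w_j)-\bar f(0)$, with $f(w)=P_k(w;m,C)+v'w$. Here $v$ is the gradient at $u=m$ of $u\mapsto\mathrm EP_k(m+\eta+Z;u,C)$. Differentiating the Taylor polynomial (3.1) with respect to its center gives
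$$v=\mathrm E\nabla^{k+1}\Psi[\eta^{\otimes k},\cdot\,]/k!=O(\varepsilon^k).$$
Thus $\operatorname{Var}f(m+Z)=\sum_{j\le k}\nu_j+o(1)$, and the vector $\dot f$ of Lemma A.3 is $\psi+o(1)$. Lemma A.3(i) completes the proof. □

Let $\Lambda=\operatorname{Cov}(\eta)=\varepsilon^4(\delta_h'\Sigma_0\delta_{h'})_{h,h'}$, and let $\hat\Lambda$ be its unbiased estimator that is symmetric within each sample. Such estimators are unique (Halmos (1946)), and $\hat m$ is the one for $m$. In our notation the HYF estimator is therefore
$$\hat e_{\rm HYF}=\Psi(\hat m;\hat C+\hat\Lambda),$$
apart from positivity corrections that are inactive near the true parameters.

**Theorem 3.2** *Under (A0), uniformly over $\mathcal P$,*
$$N\,\mathrm E(\hat e_{\rm HYF}-e+\gamma)^2=V_2+o(1),$$
*where*
$$\gamma=\mathrm E\Psi(m+\eta;C)-\Psi(m;C+\Lambda)=\tfrac16\mathrm E\nabla^3\Psi[\eta^{\otimes3}]+O(\varepsilon^4).$$
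*Hence the MSE is $(V_2+o(1))/N$ if $p\gg N^{5/3}$. If $p\ll N^{5/3}$, its supremum over $\mathcal P$ is of exact order $(N/p)^{3/2}\gg N^{-1}$.*

**Proof.** Let $\bar x_{0,-ij}$ be the mean of the sample from $\Pi_0$ without observations $i$ and $j$. Direct calculation gives
$$w_{ih}-w_{jh}=\varepsilon^2(x_i^{(0)}-x_j^{(0)})'(\bar x_{0,-ij}-\bar x_h).$$
So the sample covariance matrix of the $w_j$ is unbiased for $C+\Lambda+2a_{00}\mathbf 1\mathbf 1'/(N-2)$. By uniqueness, it equals the same expression with hats. Thus HYF essentially fit a normal law to the leave-one-out scores, an idea that goes back to Lachenbruch and Mickey (1968).

It follows that (3.2) holds for $\hat e_{\rm HYF}$ with an extra remainder $O(N^{-1})$. Now $\Theta$ is $\Psi$ evaluated at the mean and covariance matrix determined by the first two moments, so $\Theta(M)=\Psi(m;C+\Lambda)$. By the heat equation $\partial\Psi/\partial C=\frac12\nabla^2\Psi$, the polynomial in the linear term is $P_2$, up to a constant and coefficients that are $o(1)$. Lemma A.3 and Theorem 2.1 give the first assertion. The heat equation and Taylor's formula give the expansion of $\gamma$.

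It remains to find a model with $|\gamma|\asymp\varepsilon^3$. Take $\Gamma_g=I$, and pass to a subsequence along which $C$ converges. By analyticity, there is an $m\in(0,K)^q$ with $\partial_1^3\Psi\ne0$ in the limit. Put $\delta_1$ on the first axis and the other $\delta_h$ on the second. Give the first coordinate of $\Pi_0$ a fixed, slightly skewed two-point law, and make all other coordinates normal. Then $\mathrm E\nabla^3\Psi[\eta^{\otimes3}]=\partial_1^3\Psi\,\mathrm E\eta_1^3$ has exact order $\varepsilon^3$. □

## 4 Minimax lower bound

Fix $m^*\in(0,K)^q$ and a sequence of matrices $\Sigma_0^*,\ldots,\Sigma_q^*$ whose eigenvalues lie in a fixed compact subset of $(1/K,K)$. Let $V_k^*$ be the corresponding value of $V_k$. For $\rho>0$, let $\mathcal P_\rho$ consist of the models in $\mathcal P$ such that

- $|m-m^*|\le\rho$ and $\|\Sigma_0-\Sigma_0^*\|\le\rho$;
- $\Pi_0$ is within total variation distance $\rho$ of $\mathcal N(\mu_0,\Sigma_0^*)$;
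- $\Pi_h=\mathcal N(\mu_h,\Sigma_h^*)$ for $h\ge1$.

Estimators may depend on $m^*$, the $\Sigma_g^*$ and $\rho$.

**Theorem 4.1** *Assume (A0), and fix $k\ge1$. If $k\ge2$, assume $p\ll N^{1+2/k}$. Then, for every $\rho>0$,*
$$\inf_{\hat e}\sup_{\mathcal P_\rho}N\,\mathrm E(\hat e-e)^2\ge V_k^*-o(1).$$

**Proof.** We construct priors indexed by $t\in\mathbb R$ that move $e$ by $tV_k/\sqrt N$, while the information about $t$ is at most $V_k$.

Pass to a subsequence along which the reference values $a_{gh}$ converge. In this proof $C$, $\psi$, $\nabla^j\Psi$ and $V_k$ denote the limiting values at $m^*$, and $C_N$ is the reference matrix before the limit. For $k\ge2$, the assumption says that
$$\kappa:=N^{-1/2}\varepsilon^{-k}\to0.$$
We often use $p^{-1/2}=\varepsilon^2N^{-1/2}$.

*Step 1: the priors.* Let $\Gamma=\Sigma_0^{*1/2}$, and let $A=\operatorname{diag}(A_0,\ldots,A_q)$ be formed from the reference matrices. Let $J_h$ be the matrix that sends $(\theta_0',\ldots,\theta_q')'$ to $\theta_0-\theta_h$. For $Q=\sum_h\psi_hJ_h'J_h$, block multiplication gives
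$$\operatorname{tr}(QAQA)/(2p)\to V_1.\tag{4.1}$$

Tensor powers span the symmetric tensors. So there are nonzero $v_1,\ldots,v_L\in\mathbb R^q$ and numbers $b_{lj}$ with
$$\nabla^j\Psi=\sum_{l=1}^Lb_{lj}v_l^{\otimes j}\qquad(2\le j\le k).$$
For $k=1$ we take $L=0$, and everything indexed by $l\ge1$ is absent. Put $B_l=A\sum_hv_{lh}J_h'\Gamma$ and $c_{ll'}=v_l'Cv_{l'}$. Then
$$\frac{\operatorname{tr}(\Gamma J_hB_l)}p\to(Cv_l)_h,\qquad\frac{\operatorname{tr}(B_l'A^{-1}B_{l'})}p\to c_{ll'},\tag{4.2}$$
and
$$\sum_{j=2}^k\frac1{j!}\sum_{l,l'}b_{lj}b_{l'j}c_{ll'}^j=V_k-V_1=:\mathcal I.\tag{4.3}$$
By rescaling the $b_{lj}$, we can make the $v_l$ as small as we wish. We can then choose $B_0=\operatorname{diag}(\lambda_0I_p,\ldots,\lambda_qI_p)$, with $\lambda_g\asymp1$, so that
$$\frac1{2p}\sum_{l=0}^L\|J_hB_l\|_F^2=m_h^*\qquad(h=1,\ldots,q).$$

Let the $p\times L$ matrix $\Omega=(\omega_1,\ldots,\omega_L)$ and the vector $\zeta\in\mathbb R^L$ have independent standard normal entries. Independently, let
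$$\vartheta\sim\mathcal N(0,\ \varepsilon^2B_0B_0'+tp^{-1/2}AQA).$$
For fixed $t$, this is well defined when $N$ is large. Define the means $\theta=\sqrt N(\mu_0',\ldots,\mu_q')'$ by
$$\theta=\vartheta+\varepsilon\sum_{l=1}^L\tilde B_l\omega_l,\qquad\tilde B_l=B_l+(\varepsilon/N)^{1/2}\zeta_l(\Gamma,0,\ldots,0)'.$$
The term in $\zeta$ is needed only in Step 3.

Let $\mathrm{He}_i$ be the Hermite polynomials, and let $\phi$ be the standard normal density in any dimension. Choose bounded functions $g_2,\ldots,g_k$ with $\int g_j\mathrm{He}_i\,\phi=1\{i=j\}$ for $0\le i\le k$. Suitable polynomials restricted to $[-1,1]$ will do. Define
$$F(\xi)=\prod_{l=1}^L\Big\{1+\frac t{\sqrt N}\sum_{j=2}^k\varepsilon^{-j}b_{lj}g_j(\xi_l)\Big\},\qquad U=\Omega(\Omega'\Omega)^{-1/2}.$$
We have $\sup|F-1|=O(\kappa)$. The Hermite components of $F$ satisfy $F_0=1$, $F_1=0$ and
$$F_j=\frac t{\sqrt N\varepsilon^j}\Big\{\sum_l\frac{b_{lj}}{j!}\mathrm{He}_j(\xi_l)+O_{L^2}(N^{-1/2})\Big\}\qquad(2\le j\le k).\tag{4.4}$$

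Let $\Pi_0$ be the law of $\mu_0+\Gamma z$, where $z$ has density $F_U(z)=F(U'z)$ relative to $\mathcal N(0,I_p)$. Let $\Pi_h=\mathcal N(\mu_h,\Sigma_h^*)$ for $h\ge1$. In an orthonormal basis that extends $U$, the coordinates of $z$ are independent and centered, with densities $(1+O(\kappa))\phi$. We absorb the rotation and the standardization into $\Gamma_0$. Then (C) holds for large $N$, since $\int\exp(|x|)\phi(x)\,dx<3$. Moreover, $\Sigma_0-\Sigma_0^*$ has rank at most $L$ and norm $O(\kappa)$. Thus the $a_{gh}$ change by $O(1/p)$.

*Step 2: the value of $e$.* Given $\zeta$, the vector $\theta$ is centered normal. Its covariance matrix is $\varepsilon^2\sum_{l\ge0}B_lB_l'+tp^{-1/2}AQA$, up to $o_p(p^{-1/2})$ in operator norm. So, for any nonrandom matrix $D$ of bounded norm,
$$\theta'D\theta=\varepsilon^2\sum_{l=0}^L\operatorname{tr}(DB_lB_l')+tp^{-1/2}\operatorname{tr}(DAQA)+o_p(\sqrt p).\tag{4.5}$$
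Since $m_h=\varepsilon^2|J_h\theta|^2/(2N)$, (4.1) and (4.5) give
$$m-m^*=O_p(N^{-1/2}),\qquad\psi'(m-m^*)=tV_1/\sqrt N+o_p(N^{-1/2}).$$
In particular, the model lies in $\mathcal P_\rho$ with probability tending to one.

We have $\eta=H'z$, where $H=p^{-1/2}\Gamma(J_1\theta,\ldots,J_q\theta)$. By (4.5), $H'H=\Lambda_N+O_p(p^{-1/2})$, where $\Lambda_N=O(\varepsilon^2)$ is nonrandom and free of $t$. By (4.2) and the law of large numbers for normal quadratic forms, the $l$-th column of $H'U$ is $\varepsilon(Cv_l+o_p(1))$.

Apply Theorem 2.1 and integrate out the normal part of $z$. With $\tilde C=C_N+H'(I-UU')H$, we obtain
$$e=\Psi(m;C_N+H'H)+\int\{F(\xi)-1\}\Psi(m+H'U\xi;\tilde C)\phi(\xi)\,d\xi+o_p(N^{-1/2}).$$
The first term is $e_N+tV_1/\sqrt N+o_p(N^{-1/2})$, where $e_N=\Psi(m^*;C_N+\Lambda_N)$.

In the integral, expand $\Psi$ in $\xi$ to order $k$. The remainder contributes $O_p(\kappa\varepsilon^{k+1})=o_p(N^{-1/2})$. The terms of degree 0 and 1 contribute zero. The term of degree $j\ge2$ has coefficients $O_p(\varepsilon^j)$, so its inner products with $F_2,\ldots,F_{j-1}$ are $o_p(N^{-1/2})$. By (4.4), its inner product with $F_j$ is
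$$\frac t{j!\sqrt N}\sum_lb_{lj}\nabla^j\Psi[(Cv_l)^{\otimes j}]+o_p(N^{-1/2}).$$
Summing over $j$ and using (4.3), we get
$$e=e_N+tV_k/\sqrt N+o_p(N^{-1/2}).\tag{4.6}$$

*Step 3: separating the means from the residuals.* Write $x_j^{(0)}=\mu_0+\Gamma z_j$. The residuals of the normal samples have a known law and are independent of everything else. Apart from them, the data consist of $Y=\sqrt N(\bar x_0',\ldots,\bar x_q')'$ and the vectors $z_j-\bar z$.

Consider a second experiment $\mathbb Q_t$, with the same prior, in which we observe
$$\zeta,\qquad z_1,\ldots,z_N,\qquad Y=\theta+A^{1/2}\Xi.$$
Here $\Xi$ is an independent standard normal vector. We claim that the laws of $(Y,(z_j-\bar z)_j)$ in the two experiments differ by $o(1)$ in total variation.

Condition on $\Omega$, $\vartheta$, the blocks $Y_1,\ldots,Y_q$, and all $U'z_j$ and $z_j-\bar z$. These variables have the same law in both experiments and are independent of $\zeta$. Up to a common shift, $\Gamma^{-1}Y_0$ equals
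$$(\varepsilon p)^{-1/2}\Omega\zeta+\sqrt N\bar z\qquad\text{or}\qquad(\varepsilon p)^{-1/2}\Omega\zeta+\Xi_0.$$
In both cases, the component orthogonal to $U$ is standard normal and independent of the component along $U$. The latter has law
$$\mathcal N\big(\sqrt NU'\bar z,\ \Omega'\Omega/(\varepsilon p)\big)\qquad\text{or}\qquad\mathcal N\big(0,\ I_L+\Omega'\Omega/(\varepsilon p)\big).$$
The claim follows because $\sqrt NU'\bar z=O_p(1)$, $\Omega'\Omega/p\to I_L$ in probability, and $\varepsilon\to0$.

*Step 4: local asymptotic normality.* We show that, under $\mathbb Q_0$,
$$\log\frac{d\mathbb Q_t}{d\mathbb Q_0}=t(\Delta_1+\Delta_2)-\frac{t^2V_k}2+o_p(1),\qquad\Delta_1+\Delta_2\xrightarrow d\mathcal N(0,V_k),\tag{4.7}$$
where $\Delta_1$ and $\Delta_2$ are free of $t$.

Given $\zeta$, the vector $Y$ is centered normal with covariance matrix $\tilde A+tp^{-1/2}AQA$. Here $\tilde A=A+o_p(1)$ is free of $t$. The eigenvalues $\tau_i$ of $\tilde A^{-1/2}AQA\tilde A^{-1/2}$ are uniformly $O_p(1)$, and $\sum\tau_i^2/(2p)\to V_1$ by (4.1). Let $X_i$ be the coordinates of $\tilde A^{-1/2}Y$ in the corresponding eigenbasis. The log likelihood ratio of $(\zeta,Y)$ is then
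$$t\Delta_1-t^2V_1/2+o_p(1),\qquad\Delta_1=\frac1{2\sqrt p}\sum_i\tau_i(X_i^2-1)\xrightarrow d\mathcal N(0,V_1).$$
For $k=1$, this proves (4.7) with $\Delta_2=0$.

Let $k\ge2$. Under $\mathbb Q_0$, the $z_j$ are standard normal and independent of $(\zeta,Y)$. Their conditional likelihood ratio is
$$\mathcal L=\mathrm E_t\Big[\prod_{j=1}^NF_U(z_j)\Bigm|\zeta,Y\Big],$$
where only $\Omega$ is integrated, with respect to its posterior law given $(\zeta,Y)$. This law is normal. Its covariance matrix is at most $I$ and equals $I-O_p(\varepsilon^2)$. Its mean $\bar\Omega$ has columns
$$\bar\omega_l=\varepsilon\tilde B_l'\operatorname{Cov}_t(Y\mid\zeta)^{-1}Y=\varepsilon\sqrt p\,(\hat u_l+o_p(1)),\qquad\hat u_l=p^{-1/2}B_l'A^{-1}Y,$$
with the error measured in Euclidean norm. By (4.2), $\hat u_l'\hat u_{l'}\to c_{ll'}$ in probability. It suffices to argue along nonrandom sequences $(\zeta,Y)$ for which these relations hold.

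Let $\Omega$ and $\tilde\Omega$ be independent posterior draws, with frames $U=(u_l)$ and $\tilde U=(\tilde u_l)$. Then $\Omega'\Omega/p\to I_L$ in probability. The fluctuations of $\omega_l'\hat u_{l'}$ are $O_p(1)$, and those of $\omega_l'\tilde\omega_{l'}$ are $O_p(\sqrt p)$. Since $\varepsilon^2\sqrt p=\sqrt N\to\infty$,
$$u_l'\hat u_{l'}=\varepsilon(c_{ll'}+o_p(1)),\qquad u_l'\tilde u_{l'}=\varepsilon^2(c_{ll'}+o_p(1)).\tag{4.8}$$

Define
$$s(z)=\sum_{j=2}^k\sum_l\frac{b_{lj}}{j!}|\hat u_l|^j\mathrm{He}_j(\hat u_l'z/|\hat u_l|).$$
We use two standard facts about the inner product of $L^2(\mathcal N(0,I_p))$. First, $\langle\mathrm{He}_j(u'z),\mathrm{He}_j(v'z)\rangle=j!(u'v)^j$ for unit vectors $u,v$. Second, if $f$ and $\tilde f$ have pure Hermite degree $j$, then for any orthonormal frames
$$|\langle f(U'z),\tilde f(\tilde U'z)\rangle|\le\|U'\tilde U\|^j\|f\|_2\|\tilde f\|_2.$$
Together with (4.3), (4.4) and (4.8), they give
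$$\|s\|_2^2\to\mathcal I,\qquad\langle F_U,s\rangle=\frac{t\mathcal I+o_p(1)}{\sqrt N},\qquad\langle F_U,F_{\tilde U}\rangle=1+\frac{t^2\mathcal I+o_p(1)}N.\tag{4.9}$$
In the last relation, the degrees above $k$ contribute $O_p(\kappa^2\varepsilon^{2k+2})=o_p(1/N)$. With $R=\|U'\tilde U\|\le1$, the same facts give the deterministic bound
$$0\le\langle F_U,F_{\tilde U}\rangle^N\le\exp\{c+c(R/\varepsilon^2)^k\}.\tag{4.10}$$

Let $\mathcal G$ be the set of $\Omega$ with $\|\Omega'\Omega/p-I\|\le1/2$ and $\|\Omega'\bar\Omega\|\le c_1\varepsilon^2p$. For large $c_1$, its posterior probability tends to one. Define $\mathcal L'$ like $\mathcal L$, but with the posterior conditioned on $\mathcal G$. Then $\|\mathcal L-\mathcal L'\|_1\to0$. Put $\mathcal L''=\prod_j\{1+ts(z_j)/\sqrt N\}$. With both draws conditioned on $\mathcal G$,
$$\|\mathcal L'-\mathcal L''\|_2^2=\mathrm E\langle F_U,F_{\tilde U}\rangle^N-2\mathrm E\Big(1+\frac{t\langle F_U,s\rangle}{\sqrt N}\Big)^N+\Big(1+\frac{t^2\|s\|_2^2}N\Big)^N.\tag{4.11}$$

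Consider the first term. On $\mathcal G\times\mathcal G$ we have $R\le2\|\Omega'\tilde\Omega\|/p$. For fixed $\Omega\in\mathcal G$ and an unrestricted posterior draw $\tilde\Omega$, the entries of $\Omega'\tilde\Omega/p$ are normal, with means $O(\varepsilon^2)$ and variances at most $2/p$. Therefore
$$\Pr(R>x)\le c\exp(-c'px^2)\qquad(x\ge c_2\varepsilon^2).$$
On $\{R\le c_2\varepsilon^2\}$, the right side of (4.10) is bounded. On the complement, we use
$$(R/\varepsilon^2)^k\le\kappa^2NR^2=o(p)R^2.$$
So the complement contributes $O(\exp(-c''p\varepsilon^4))=O(\exp(-c''N))$. By (4.9), the first term of (4.11) tends to $\exp(t^2\mathcal I)$.

The third term has the same limit. In the second term, the base is positive for large $N$, because $|\langle F_U,s\rangle|=O(1)$. By Fatou's lemma, the lower limit of that expectation is at least $\exp(t^2\mathcal I)$. Hence (4.11) tends to zero.

Finally, $s(z)$ is centered and has bounded moments of every order. Thus
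$$\mathcal L''=\exp(t\Delta_2-t^2\mathcal I/2)+o_p(1),\qquad\Delta_2=N^{-1/2}\sum_js(z_j).$$
Conditionally on $(\zeta,Y)$, $\Delta_2$ converges in law to $\mathcal N(0,\mathcal I)$. It is therefore asymptotically independent of $\Delta_1$. This proves (4.7).

*Step 5: conclusion.* Let $\ell(x)=\min(x^2,b)$. We use the local asymptotic minimax theorem (van der Vaart and Wellner (1996), Theorem 3.11.5). Under (4.7), it states that every sequence of possibly randomized estimators satisfies
$$\sup_{T\text{ finite}}\liminf_{N\to\infty}\max_{t\in T}\mathrm E_{\mathbb Q_t}\ell\big(\sqrt N(\hat e-e_N)-tV_k\big)\ge\int\ell(\sqrt{V_k}\,x)\phi(x)\,dx.$$
By Step 3, the same bound holds in the original experiment under our priors. By (4.6), we may replace the argument of $\ell$ on the left by $\sqrt N(\hat e-e)$. Each prior gives $\mathcal P_\rho$ probability tending to one. So the left side is at most $\liminf\sup_{\mathcal P_\rho}N\mathrm E(\hat e-e)^2$. Letting $b\to\infty$ finishes the proof. □

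Theorems 3.1 and 4.1 together give the main result.

**Corollary 4.1** *Assume (A0) and one of the following:*

1. *$k=1$ and $p\gg N^2$;*
2. *$2\le k<\infty$ and $N^{1+2/(k+1)}\ll p\ll N^{1+2/k}$;*
3. *$k=\infty$, $\log p/\log N\to1$, and (A3) holds.*

*Then*
$$\inf_{\hat e}\sup_{\mathcal P}\frac{N\,\mathrm E(\hat e-e)^2}{V_k}\to1,$$
*and $\hat e_k$ attains this limit. The same holds with $\mathcal P$ replaced by any $\mathcal P_\rho$.*

**Proof.** Theorem 3.1 gives the upper bound. For the lower bound, apply Theorem 4.1 with arbitrarily small radius, and use the uniform continuity of $V_k$ in $m$ and the $a_{gh}$. In case 3, Theorem 4.1 applies to every finite $k$, and $V_k\uparrow V_\infty$ uniformly by Dini's theorem. □

By Theorem 3.2, the HYF estimator attains this bound for $k=2$ and in none of the other cases. If $p\ge N^{1+c}$ for some $c>0$, Theorem 3.1 shows that a suitable $\hat e_k$ improves on the MSE of CV by a constant factor, throughout $\mathcal P$.

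## 5 Numerical Results

We evaluate the limiting constants for two classes with $a_{00}=a_{11}$, so that $\beta=0$. With $t=m/\sqrt C$,
$$V_k=\phi(t)^2\sum_{j=1}^k\frac{\mathrm{He}_{j-1}(t)^2}{j!},\qquad V_\infty=\Phi(t)\Phi(-t).$$
Table 1 gives $V_k/V_\infty$, the asymptotic efficiency of CV on the $k$-th step. The entries are computed from these formulas, not simulated.

**Table 1:** Values of $V_k/V_\infty$

| $t$ | limit of $e$ | $k=1$ | $k=2$ | $k=3$ | $k=4$ | $k=5$ |
|---|---|---|---|---|---|---|
| 0.5 | 0.309 | 0.581 | 0.654 | 0.708 | 0.754 | 0.766 |
| 1.0 | 0.159 | 0.439 | 0.658 | 0.658 | 0.731 | 0.746 |
| 1.5 | 0.067 | 0.269 | 0.572 | 0.642 | 0.656 | 0.722 |
| 2.0 | 0.023 | 0.131 | 0.393 | 0.590 | 0.612 | 0.639 |

The jump at $p=N^{1+2/k}$ vanishes exactly when $\mathrm{He}_{k-1}(t)=0$, as happens for $t=1$ and $k=3$.

## 6 Concluding Remarks

We determined the sharp minimax constant for estimating $e$ over $\mathcal P$ in the ranges of Corollary 4.1. The normal approximation and CV correspond to degrees 2 and $\infty$ in one family of estimators, and the optimal degree depends only on $p$ and $N$. If $\Pi_0$ is exactly normal, then $\gamma=0$ in Theorem 3.2, so $V_2$ is attainable for all $p\gg N$. The higher steps are therefore the cost of not assuming normality. Theorem 4.1 shows that arbitrarily small departures from normality already incur the whole cost.

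At the critical orders $p\asymp N^{1+2/k}$, $k\ge2$, our theorems place the constant between $V_{k-1}$ and $V_k$ but do not determine it. We have not treated $p=O(N)$. Conditions (C) and (A1) are stronger than the moment and trace conditions under which HYF prove consistency. The lower bound uses the fact that $\Gamma_0$ may contain an unknown rotation, as it may in their model.

## Appendix

**Lemma A.1** *Let $\Xi$ have independent coordinates that satisfy (C). For nonrandom $b$ and $B$,*
$$b'\Xi=O_*(|b|),\qquad\Xi'B\Xi-\operatorname{tr}B=O_*(\|B\|_F).$$
*If $X=O_*(b)$, then for some $c$ we have $|X|\le b(\log N)^c$ outside an event of probability $O(N^{-10})$.*

**Proof.** The first two bounds are the moment inequalities of Whittle (1960), since the coordinates have $L^s$ norms $O(s)$. The last assertion is Markov's inequality with $s=10\log N$. □

**Lemma A.2** *Let $z\in\mathbb R^p$ and $\Xi$ be independent vectors that satisfy (C). Let $d_1,\ldots,d_p$ be nonrandom vectors of fixed dimension with $\sum|d_i|^2=O(1)$. Let $n_{ih}=p^{-1/2}(L_h\Xi)_i$, where the $L_h$ are nonrandom with bounded norms, and suppose that $p\operatorname{Cov}(n_i)\ge cI$ for all $i$, with $c>0$. Let $Z_*\sim\mathcal N(0,\sum_i\operatorname{Cov}(n_i))$ be independent of $z$. Then*
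$$\sup_f\Big|\mathrm E\Big[f\Big(\sum_i(d_i+n_i)z_i\Big)\Bigm|\Xi\Big]-\mathrm Ef\Big(\sum_id_iz_i+Z_*\Big)\Big|=O_*(p^{-1/2}),$$
*where $f$ ranges over indicators of convex sets and monomials of bounded degree.*

**Proof.** Let $J$ index the $\lfloor p/2\rfloor$ smallest $|d_i|$, so that $|d_i|=O(p^{-1/2})$ on $J$. For $S=J,J^c$, put $C_S=\sum_S\operatorname{Cov}(n_i)$. Both matrices are uniformly positive definite. By Lemma A.1 and Minkowski's inequality,
$$R:=p^{-1/2}+\sum_{S=J,J^c}\Big(\Big\|\sum_Sn_in_i'-C_S\Big\|+\Big\|\sum_Sn_id_i'\Big\|\Big)+\sum_i|n_i|(|d_i|+|n_i|)^2=O_*(p^{-1/2}).$$

Condition on $\Xi$. The covariance matrices of the two vectors differ by $O(R)$. Their cumulants of order $j\ge3$ differ by $O(\sum|n_i|(|d_i|+|n_i|)^{j-1})=O_*(p^{-1/2})$. This proves the assertion for monomials.

For convex sets, we may assume that $R$ is small. Consider independent centered vectors $X_i$ of fixed dimension whose sum has covariance matrix $V$. By Bentkus (2005), the normal approximation to their sum has error $O(\sum\mathrm E|V^{-1/2}X_i|^3)$ on convex sets. Hence the laws of $\sum_J(d_i+n_i)z_i$ and $\sum_Jd_iz_i+\mathcal N(0,C_J)$ are both within $O(R)$, on convex sets, of that of
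$$Z_J\sim\mathcal N\Big(0,\ C_J+\sum_Jd_id_i'\Big).$$

The function $\varphi(u)=\mathrm Ef(u+Z_J)$ has bounded derivatives. It remains to compare its expectations at the two sums over $J^c$. With independent standard normal $\tilde z_i$, put
$$X_t=\sum_{J^c}\{(d_i+n_i\cos t)z_i+n_i\tilde z_i\sin t\}\qquad(0\le t\le\pi/2).$$
For a standardized variable $z$ with bounded third absolute moment, $|\mathrm Ezg(z)-\mathrm Eg'(z)|\le c\sup|g''|$. Applying this to each $z_i$ and $\tilde z_i$, we find that the terms quadratic in $n_i$ cancel, and
$$\frac d{dt}\mathrm E\varphi(X_t)=-\sin t\sum_{J^c}n_i'\,\mathrm E[\nabla^2\varphi(X_t)]\,d_i+O(R)=O(R).$$
At $t=\pi/2$, replacing the covariance matrix $\sum_{J^c}n_in_i'$ by $C_{J^c}$ costs another $O(R)$. □

**Lemma A.3** *Assume (A0). Let $f$ be a polynomial with bounded degree and coefficients, or let $f=\chi$ and assume (A3). Put $\hat f=N^{-1}\sum_jf(w_j)$ and $\dot f=\nabla_u\mathrm Ef(m+u+Z)|_{u=0}$. Then*

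(i) $N\,\mathrm E(\hat f-\bar f(0))^2=\operatorname{Var}f(m+Z)+\beta(\dot f)+o(1)$;

(ii) *for polynomial $f$,* $\mathrm E(\hat f-\bar f(0))^4=O(N^{-5/4})$.

**Proof.** Write $y_j=y_j^{(0)}$, and let $\mathrm E_j$ integrate over $y_j$ only. Put
$$b_N=p^{-1/2}+N^{-1},\qquad\alpha=a_{00}(\mathbf 1'\dot f)^2.$$
Decompose $w_j=m+\eta_j+G_j+r_j$ as in (2.1). With the subscript $-j$ denoting omission of $y_j$,
$$r-r_j=N^{-1}\varepsilon^2(T_{0,-j}-y_j'\bar y_{0,-j})\mathbf 1=O_*(N^{-1}).\tag{A.1}$$
Omitting a fixed number of observations changes $C$ by $O(1/N)$. So (2.3) gives $\mathrm E_jf(w_j)=\bar f(r_j)+O_*(b_N)$. With $X_j=f(w_j)-\mathrm E_jf(w_j)$, it follows that
$$\hat f-\bar f(0)=\frac1N\sum_jX_j+\dot f'r+O_*(b_N+\varepsilon N^{-1/2}).$$
By exchangeability, (i) follows from the four relations
$$\mathrm EX_1^2=\operatorname{Var}f(m+Z)+o(1),\qquad N\mathrm E(\dot f'r)^2=\tfrac12\alpha+\tfrac12\sum_ha_{hh}\dot f_h^2+o(1),$$
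$$N\mathrm E[X_1\dot f'r]=-\alpha+o(1),\qquad N\mathrm E[X_1X_2]=\alpha+o(1).$$

The first follows from (2.3). The second follows from $\operatorname{Var}T_g=2\operatorname{tr}\Sigma_g^2/\{N_g(N_g-1)\}$, since the terms $\varepsilon^2\delta_h'\bar y_h$ are $O_*(\varepsilon N^{-1/2})$.

For the third, put $G_0=\varepsilon^2y_1'\bar y_{0,-1}$. By (A.1),
$$N\mathrm E[X_1\dot f'r]=-(\mathbf 1'\dot f)\,\mathrm E[f(w_1)G_0].$$
By Lemma A.2, $(w_1-m,G_0)$ is asymptotically normal with cross-covariance $a_{00}\mathbf 1$, and all its moments are bounded. Normal integration by parts gives $\mathrm E[f(w_1)G_0]=a_{00}\mathbf 1'\dot f+o(1)$, as required.

For the fourth, let $y_+=\sum_{j\ge3}y_j$ and
$$D=\frac{\varepsilon^2y_1'y_2}{N-1}=O_*(N^{-1/2}),\qquad s_j=-\frac{\varepsilon^2y_j'y_+}{(N-1)(N-2)}=O_*(N^{-1}).$$
For $j=1,2$, we have $w_j=w_j^\circ+(D+s_{3-j})\mathbf 1$, where
$$w_{jh}^\circ=m_h+\eta_{jh}+\varepsilon^2y_j'\{y_+/(N-1)-\bar y_h\}+r_h^\circ.$$
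Here $r^\circ=O_*(N^{-1/2})$ is free of $y_1$ and $y_2$. Let $D^*\sim\mathcal N(0,a_{00}/N)$ be independent of everything else. Lemma A.2 gives the following statement, and also the statement with the indices 1 and 2 exchanged.

(∗) Given all observations except $y_1$, the law of $(w_1^\circ,\sqrt ND)$ agrees with that of $(m+r^\circ+\eta+Z,\sqrt ND^*)$, up to $O_*(b_N)$, on convex sets and monomials.

Put $\Delta_j=f(w_j)-f(w_j^\circ)$. Then $\mathrm E_j\Delta_j=O_*(b_N)$. Since $w_1^\circ$ is free of $y_2$ and $w_2^\circ$ is free of $y_1$,
$$\mathrm E[X_1X_2]=\mathrm E[(\Delta_1-\mathrm E_1\Delta_1)(\Delta_2-\mathrm E_2\Delta_2)].\tag{A.2}$$
This identity is standard in the stability theory of CV; see, e.g., Zou et al. (2026).

Suppose first that $f$ is a polynomial. Then $\Delta_j=D\,\mathbf 1'\nabla f(w_j^\circ)+O_*(N^{-1})$, so
$$N\mathrm E[X_1X_2]=\mathrm E[ND^2\,\mathbf 1'\nabla f(w_1^\circ)\,\mathbf 1'\nabla f(w_2^\circ)]+o(1).$$
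Integrating over $y_1$ and then over $y_2$ by (∗) gives $\alpha+o(1)$.

Now let $f=\chi$, and put $u_j=\min_hw_{jh}^\circ$. Let $\ell$ be a large power of $\log N$. By Lemma A.1, we may treat each $O_*(b)$ term above as bounded by $\ell b$, at a cost $O(N^{-10})$. Then $\Delta_j$ vanishes outside the event $\mathcal B_j=\{|u_j|\le2\ell N^{-1/2}\}$. By (∗), $\Pr(\mathcal B_j)=O(\ell N^{-1/2})$. Each of the following three replacements therefore costs $O(\ell^2b_NN^{-1/2})$, which is $o(1/N)$ by (A3).

1. Drop the terms $\mathrm E_j\Delta_j$ from (A.2).
2. Replace $\Delta_j$ by $1\{u_j>0\}-1\{u_j+D>0\}$. The product changes only on $\mathcal B_2\cap\{|u_1+D|\le\ell/N\}$ or on the symmetric event. By (∗), $\mathrm E_11\{|u_1+D|\le\ell/N\}=O(\ell b_N)$.
3. On $\mathcal B_2$, replace the conditional law of $(w_1^\circ,D)$ by the law in (∗). This is allowed because the product is a signed sum of four indicators of convex sets.

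Since $|D^*|\le\ell N^{-1/2}$ outside a negligible event, we can then remove the restriction to $\mathcal B_2$. We obtain
$$\mathrm E[X_1X_2]=\mathrm E\big[\{\bar\chi(r^\circ+D^*\mathbf 1)-\bar\chi(r^\circ)\}\{\chi(w_2^\circ+D^*\mathbf 1)-\chi(w_2^\circ)\}\big]+o(1/N).$$
The first factor is $O_*(N^{-1/2})$ and is free of $y_2$. Applying (∗) to $y_2$ gives
$$\mathrm E[X_1X_2]=\mathrm E\{\bar\chi(r^\circ+D^*\mathbf 1)-\bar\chi(r^\circ)\}^2+o(1/N)=\alpha/N+o(1/N).$$
This proves (i).

For (ii), take a set $B$ of $\lceil\sqrt N\rceil$ indices. For $j\in B$, define $w_j^B$ by deleting from $w_j$ the term $r_j$ and the products $y_j'y_i$, $i\in B$, that occur in $G_j$. By Lemma A.1,
$$f(w_j)=f(w_j^B)+O_*(N^{-1/4}).$$
Given the observations outside $B$, the variables $f(w_j^B)$ are i.i.d. By Lemma A.2, their conditional mean is $\bar f(0)+O_*(N^{-1/2})$. The Marcinkiewicz–Zygmund inequality shows that the average of $f(w_j)$ over $B$ is within $O(N^{-1/4})$ of $\bar f(0)$ in $L^6$.

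Averaging over all such $B$ gives $\|X\|_6=O(N^{-1/4})$ for $X=\hat f-\bar f(0)$. By (i) and the Cauchy–Schwarz inequality, $\mathrm EX^4\le\|X\|_2\|X\|_6^3=O(N^{-5/4})$. □
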